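\documentclass[twoside]{article}
\usepackage{a4,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}

\title{Optimal error probabilities for detecting long memory in the supOU stochastic volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Summary:}
We consider supOU stochastic volatility models with a Gamma distributed mean reversion parameter and a L\'evy measure with an exponential tail. Two such models with memory parameters $\alpha_0<\alpha_1$ are to be told apart from $N$ log returns. If $\alpha_0\ge2$, the logarithm of the smallest error probability is of order $-N^{1/5}$. In the long memory case $\alpha_0<2$ it is asymptotic to $-C_*(N/\log^{\alpha_0}N)^{1/(2\alpha_0+1)}$, and we determine $C_*$. For procedures based on a fixed finite set of polynomial sample moments the best order is $-N^{1/5}$ in both cases. Such procedures can therefore attain the optimal order if and only if neither model has long memory.}

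\section{Introduction}

In a L\'evy-driven Ornstein--Uhlenbeck (OU) process all jumps decay at the same exponential rate. The supOU processes of \citet{BN01} and \citet{BNS11} give each jump its own random rate. If this rate is Gamma distributed with shape parameter $\alpha>1$, the autocorrelation decays like $h^{1-\alpha}$, and $\alpha<2$ means long memory. Taking a positive supOU process as the variance of a log price gives the supOU stochastic volatility (SV) model of \citet{BNS13}.

\citet{STW15} estimate this model by the generalized method of moments (GMM) and prove consistency, subject to identifiability. In their data example they note that they have no way to test for long memory. \citet{CS19} later proved asymptotic normality when the memory is sufficiently short, and \citet{MV25} obtained such results for graph supOU processes. For integrated supOU processes with long memory, \citet{GLT19,GLT21} found stable limits and large deviation probabilities that decay only polynomially. These results concern particular statistics. They leave open how reliable inference on the memory can be, and whether anything is lost by using moments.

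We measure reliability, as \citet{Ch52} did, by the smallest sum $e_N$ of the two error probabilities of a test between two fixed models. For independent observations $e_N$ decays exponentially. \citet{Va90} relates its decay in general experiments to R\'enyi distances, but no tractable likelihood is available here. Assuming that the jumps have an exponential tail, we obtain the following orders of $-\log e_N$ for two models with $\alpha_0<\alpha_1$.
\begin{center}
\begin{tabular}{l|cc}
information used & $\alpha_0<2$ & $\alpha_0\ge2$\\ \hline
all $N$ log returns & $(N/\log^{\alpha_0}N)^{1/(2\alpha_0+1)}$ & $N^{1/5}$\\
sample moments up to a fixed lag and degree (both $\ge4$) & $N^{1/5}$ & $N^{1/5}$
\end{tabular}
\end{center}
For the upper left entry we also find the exact constant. The lower bounds hold for two fully specified models, so they apply to every estimator of $\alpha$, even when the L\'evy process is known. If the integrated volatility is observed instead, the error can be made exponentially small. We are not aware of earlier results on optimal error probabilities in this model.

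The heuristic behind the exponents is as follows. With probability about $e^{-\kappa L}$, where $\kappa$ is the tail rate of the jumps, one very slow jump from the past raises the variance by $L$ throughout the sample. This acts as additional white noise. The sample moments then carry information of order $N/L^4$, and $L=N/L^4$ gives $N^{1/5}$. However, jumps that last longer than about $L^2\log L$ remain individually visible. There are about $N(L^2\log L)^{-\alpha}$ of them, which is of larger order than $N/L^4$ precisely when $\alpha<2$.

The proofs borrow several known tools. The lower bound uses the transportation inequality of \citet{Ta96}. The visibility threshold is the one familiar from sparse signal detection \citep{In97,DJ04}, and the optimal test counts exceedances of a scan statistic, cf.\ \citet{ADH05}. The bound for sample moments relies on \citet{NNP13}.

Section 2 recalls the model and collects auxiliary estimates. Section 3 treats arbitrary tests and Section 4 moment based procedures. Section 5 gives an example and Section 6 concludes.

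\section{Review of the supOU SV model}

\subsection{The model and its jumps}

The time step is one. We write $a=-A>0$ for the mean reversion rate and $\alpha$ for the parameter $\alpha_\pi$ of \citet{STW15}. Every model in this paper satisfies the following assumption.

\begin{assume}\label{A}
The law $\pi$ of $a$ is the Gamma distribution with shape $\alpha>1$ and scale $|B|$, where $B<0$. The underlying L\'evy process is a subordinator whose L\'evy measure $\nu$ has a tail $\bar\nu(x)=\nu((x,\infty))$ with
\[
\lim_{x\to\infty}x^{-1}\log\bar\nu(x)=-\kappa\qquad\text{for some }\kappa\in(0,\infty).
\]
\end{assume}

A drift and infinite activity are allowed. We put $\theta=\alpha-1$ and $\sigma^2=\int x^2\nu(dx)$. Let $\eta$ be a Poisson random measure with intensity $\Pi(dz)=\nu(dx)\pi(da)ds$. Its points $z=(x,a,s)$ are called jumps. The integrated volatilities are
\[
V_n=d+\int f_z(n)\,\eta(dz),\qquad f_z(n)=x\int_{n-1}^n e^{-a(t-s)}1_{\{s\le t\}}\,dt,
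\]
where $d\ge0$ comes from the drift. The log returns are $Y_n=\sqrt{V_n}\,\xi_n$, with i.i.d.\ standard normal $\xi_n$ independent of $\eta$.

Throughout, $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line and may depend on the models and on fixed auxiliary parameters. Inequalities involving $N$ or a level $L$ are asserted for sufficiently large values.

The sequence $f_z$ vanishes for $n\le s$, decreases for $n\ge s+1$, and satisfies
\begin{equation}\label{f}
0\le f_z(n)\le x,\qquad \sum_nf_z(n)\le\frac xa,\qquad \|f_z\|^2\le\frac{x^2}{2a}.
\end{equation}
For $t>0$ convexity gives $e^{tf_z(n)}-1\le(e^{tx}-1)f_z(n)/x$. As $\int f_z(n)\,ds=x/a$, it follows that
\begin{equation}\label{exp}
\E e^{tV_1}<\infty\qquad\text{for }t<\kappa.
\end{equation}
From $\int a^{-1}e^{-ah}\pi(da)=(1+|B|h)^{-\theta}/(|B|\theta)$ we get, for $n\ge1$ and $h\ge0$,
\begin{equation}\label{cov}
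\int_{s\le0}(1+x)f_z(n)\,\Pi(dz)\le Cn^{-\theta},\qquad
r(h):=\int f_z(n)f_z(n+h)\,\Pi(dz)\le C(1+h)^{-\theta}.
\end{equation}
Here $r$ is the autocovariance function of $V$. The integrands are nonnegative, so these bounds also hold for the contribution of any subset of the jumps. Finally, $y^{-\alpha}\pi((0,y))$ is bounded and tends to $|B|^{-\alpha}/\Gamma(\alpha+1)$ as $y\to0$. Dominated convergence yields
\begin{equation}\label{tail}
(\nu\otimes\pi)\{x^2/a>y\}\sim c_\nu y^{-\alpha}\quad(y\to\infty),\qquad
c_\nu=\frac{\int x^{2\alpha}\nu(dx)}{|B|^\alpha\,\Gamma(\alpha+1)}.
\end{equation}

We need a known concentration inequality, cf.\ \citet{Wu00} and \citet{HP02}.

\begin{lemma}\label{conc}
Let $F=F(\eta)$ be square integrable with $|F(\eta+\delta_z)-F(\eta)|\le h(z)$ for a deterministic function $h$. Then
\[
\log\E e^{t(F-\E F)}\le\int\big(e^{|t|h}-1-|t|h\big)\,d\Pi,\qquad t\in\R.
\]
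If $h(z)=xg(a,s)$ and $|t|g\le\kappa/2$, the right side is at most $Ct^2\iint g^2\,\pi(da)\,ds$.
\end{lemma}

\begin{proof}
By \citet[Theorem 1.1]{LP11}, $F-\E F$ is the compensated integral of the conditional expectation of $F(\eta+\delta_z)-F(\eta)$ given the jumps before time $s$. This predictable integrand is bounded by $h$ in absolute value. The associated exponential supermartingale and $e^y-1-y\le e^{|y|}-1-|y|$ give the first claim. The second follows from $\int x^2e^{\kappa x/2}\nu(dx)<\infty$.
\end{proof}

\subsection{Gaussian variance mixtures}

For a nonnegative random vector $W$ let $\cN(W)$ be the law of $(\sqrt{W_n}\,\xi_n)_n$, with $\xi$ independent of $W$. Numbers are identified with constant vectors. Thus $\cN(W+W')=\cN(W)*\cN(W')$ for independent $W$ and $W'$.

Let $\cW(W,W')$ be the quadratic Wasserstein distance between $\cN(W)$ and $\cN(W')$. It is subadditive over independent summands, and its square is subadditive over independent blocks of coordinates. With $\KL$ denoting relative entropy, we have
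\begin{align}
\cW^2(W,W')&\le\E\|W-W'\|^2/L\qquad\text{if }W,W'\ge L/2,\label{W1}\\
\cW^2(W,1)&\le2\,\KL(\cN(W)\,\|\,\cN(1)),\label{W2}\\
\KL(\cN(L+W)\,\|\,\cN(L+W'))&\le\cW^2(W,W')/(2L).\label{W3}
\end{align}
For \eqref{W1} use the same $\xi$ for both vectors. Inequality \eqref{W2} is due to \citet{Ta96}. Inequality \eqref{W3} is the joint convexity of $\KL$ applied to an optimal coupling.

Let $\|u\|_\infty\le1/2$ and let $u'$ be an independent copy of $u$. The density of $\cN(1+u)$ with respect to $\cN(1)$ has second moment $\E\prod_n(1-u_nu_n')^{-1/2}$. By Jensen's inequality,
\begin{equation}\label{chi}
\KL(\cN(1+u)\,\|\,\cN(1))\le\log\E\exp\Big(\tfrac12\langle u,u'\rangle+\sum_nu_n^2u_n'^2\Big).
\end{equation}
Lastly, $\KL(P\|Q)\ge-P(A)\log Q(A)-\log2$ shows that
\begin{equation}\label{event}
P(A)\ge1/3\quad\Longrightarrow\quad Q(A)\ge\tfrac18e^{-3\KL(P\|Q)}.
\end{equation}

\section{Optimal error probabilities under a Gamma distributed mean reversion parameter}

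Let $P_0$ and $P_1$ be two fixed models, with their parameters indexed accordingly, and put
\[
e_N=\inf\{P_0(A^c)+P_1(A):A\in\sigma(Y_1,\dots,Y_N)\}.
\]
Every estimator $\hat\alpha$ satisfies $\max_iP_i(|\hat\alpha-\alpha_i|\ge|\alpha_1-\alpha_0|/2)\ge e_N/2$.

\begin{theorem}\label{main}
Let both models satisfy Assumption \ref{A} and let $\alpha_0<\alpha_1$.
\begin{itemize}
\item[a)] If $\alpha_0<2$, put
\[
v_N=\Big(\frac N{\log^{\alpha_0}N}\Big)^{1/(2\alpha_0+1)},\qquad
K_0=\frac{\int x^{2\alpha_0}\nu_0(dx)}{\Gamma(\alpha_0+1)}
\Big(\frac{2\alpha_0+1}{16(\alpha_0-1)|B_0|}\Big)^{\alpha_0}.
\]
Then
\[
\lim_{N\to\infty}\frac{-\log e_N}{v_N}=C_*:=\min_{u>0}\max\{\kappa_0u+K_0u^{-2\alpha_0},\ \kappa_1u\}.
\]
For $\kappa_1\le\kappa_0$ this equals $\big(1+\frac1{2\alpha_0}\big)\big(2\alpha_0\kappa_0^{2\alpha_0}K_0\big)^{1/(2\alpha_0+1)}$.
\item[b)] If $\alpha_0\ge2$, then $cN^{1/5}\le-\log e_N\le CN^{1/5}$ for large $N$.
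\end{itemize}
\end{theorem}

The lower bounds on $e_N$ are Proposition \ref{lower}. The upper bounds are Proposition \ref{upper} for a) and Proposition \ref{momup} for b).

\subsection{Lower bounds}

We first compute the cost of raising the variance by a constant and suppressing a given set of jumps. Let $\mathcal J=\{z:s\le0,\ a\le N^{-3},\ xe^{as}\ge1\}$.

\begin{lemma}[A frozen jump]\label{frozen}
Let $\cS\subset\{0<s\le N\}$ have finite intensity. Obtain $V^\circ\in\R^N$ from $V$ by deleting the jumps in $\cS\cup\mathcal J$. Let $w$ be a function of $V^\circ$ with values in $[1,\bar w]$, where $\bar w\le N$. Then, as measures on $\R^N$,
\[
\cN(V)\ge N^{-C}\,\bar\nu(\bar w+1)\,e^{-\Pi(\cS)}\,\cN(V^\circ+w).
\]
\end{lemma}

\begin{proof}
On $\{s\le0\}$ the pair $(y,a)$ with $y=xe^{as}$ has intensity $y^{-1}\bar\nu(y)\,dy\;a^{-1}\pi(da)$. In particular $\Pi(\mathcal J)\le C$. The event that there is no jump in $\cS$ and exactly one in $\mathcal J$ gives
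\[
\cN(V)\ge c\,e^{-\Pi(\cS)}\int_{\mathcal J}\cN(V^\circ+f_z)\,\Pi(dz).
\]
Given $V^\circ$, restrict the integral to $w+2/N\le y\le w+3/N$. This set has intensity at least $cN^{-2-3\theta}\bar\nu(\bar w+1)$. On it $w\le f_z(n)\le w+3/N$ for $n\le N$, so each variance exceeds $V_n^\circ+w$ by a factor in $[1,1+3/N]$. The conditional Gaussian density is therefore everywhere at least $(1+3/N)^{-N/2}\ge e^{-3/2}$ times the one with variances $V^\circ+w$.
\end{proof}

The next two lemmas show which jumps are hidden at level $L$. We write $\rho(L)=L^{-4}+L^{-2\alpha-c}$ and assume $L^3\le N$. Both proofs begin with the same reduction.

Let $W\in\R^N$ be the contribution of some set of jumps, centred or not. Cut time into blocks of length $\ell=\lceil L^{2+\delta}\rceil$, where $0<\delta<1$. Define $W'$ by keeping, in each block, only the jumps that arrive in that block. The blocks of $W'$ are independent. By \eqref{cov}, the second moment of $W-W'$ at the $j$th position of a block is at most $Cj^{-\theta}$. Moreover $L^{-2}\ell^{-1}\sum_{j\le\ell}j^{-\theta}\le C\rho(L)$. Hence \eqref{W1} gives
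\begin{equation}\label{block}
\cW^2(L+W,L)\le CLN\Big(\rho(L)+\ell^{-1}\max_{\text{blocks}}\cW^2(1+u,1)\Big),
\end{equation}
where $u\in\R^\ell$ is one block of $W'/L$. An incomplete last block is covered by projection.

\begin{lemma}[Weak jumps]\label{weak}
Let $U\in\R^N$ be the centred contribution of the jumps in a subset of $\{s\le0\}\cup\{x^2/a\le L^2\}$. Then $\cW^2(L+U,L)\le CLN\rho(L)$, uniformly in the subset.
\end{lemma}

\begin{proof}
Use \eqref{block} with $\delta=\min(\theta/2,1/10)$. Write $u=u^f+u^s$, where the centred fast part $u^f$ comes from $a>1/L$ and the slow part $u^s$ from $a\le1/L$.

Apply Lemma \ref{conc} to $F=\|u^s\|$, with $h=\|f_z\|/L\le1$ on the slow jumps of the block. By \eqref{f}, $\int h^2d\Pi\le C\ell L^{-2-\theta}\le CL^{-\theta/2}$. So $\E F\le1$, and the choice $t=\frac\theta2\log L$ gives $\PP(F>R)\le CL^{-\theta(R-1)/2}$. Fix $R=1+16/\theta$ and let
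\[
G=\{\|u^s\|\le R,\ \|u^s\|_\infty\le L^{\delta-1},\ \|u^f\|_\infty\le L^{\delta-1}\}.
\]
By \eqref{exp} we have $\PP(G^c)\le CL^{-8}$ and $\E u_n^4\le CL^{-4}$. Thus $\E\|u\|^21_{G^c}\le C\ell L^{-6}$. With $\tilde u=u1_G$, this bounds both $\cW^2(1+u,1+\tilde u)$ and $\|\E\tilde u\|^2$. By \eqref{W2} and \eqref{chi} it remains to show that $\E e^S-1\le C\ell\rho(L)$, where
\[
S=\tfrac12\langle\tilde u,\tilde u'\rangle+S_2,\qquad S_2=\sum_n\tilde u_n^2\tilde u_n'^2.
\]
Note that $|S|\le CL^{3\delta}$, $S_2\le1$ and $\E S_2\le C\ell L^{-4}$.

Fix a vector $b$ with $\|b\|_\infty\le2L^{\delta-1}$. Lemma \ref{conc} applies to $\langle u^f,b\rangle$ with $g=2L^{\delta-2}/a$ on the fast jumps of the block. Here $g\le2L^{\delta-1}$ and $\iint g\le CL^{2\delta}$, so $\iint g^2\le CL^{3\delta-1}$. Taking $t=L^{1/3}$ gives $\PP(\langle u^f,b\rangle>1)\le C\exp(-L^{1/3})$. In
\[
\langle u,u'\rangle=\langle u^f,u'\rangle+\langle u^s,u'^f\rangle+\langle u^s,u'^s\rangle
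\]
apply this conditionally to the first two terms. The third is at most $R^2$ when both copies satisfy $G$. Hence $\PP(S>R^2/2+2)\le C\exp(-L^{1/3})$, and so
\[
\E e^S-1\le\E S+C\,\E S^2+C\exp(CL^{3\delta}-L^{1/3}).
\]
The last term is negligible since $3\delta<1/3$. Also $\E S=\frac12\|\E\tilde u\|^2+\E S_2\le C\ell L^{-4}$. By \eqref{cov},
\[
\E S^2\le\E\langle u,u'\rangle^2+2\E S_2\le C\ell L^{-4}\sum_{j\le\ell}j^{-2\theta}.
\]
This is at most $C\ell L^{-4}$ if $\theta>1/2$, and at most $C\ell L^{-2-4\theta+\delta}\log L$ otherwise. Both are bounded by $C\ell\rho(L)$.
\end{proof}

\begin{lemma}[Jumps below the visibility threshold]\label{medium}
Let $\alpha<2$ and $0<\eps<1$. Let $M\in\R^N$ be the uncentred contribution of the jumps with $s>0$ and
\[
(\eps L)^2<x^2/a\le16(1-\eps)\theta L^2\log L.
\]
Then $\cW^2(L+M,L)\le CLN\rho(L)$.
\end{lemma}

\begin{proof}
Use \eqref{block} with $\delta=\theta\eps^2$. By \eqref{tail}, the number of these jumps in a block is Poisson with mean $q\le C\ell L^{-2\alpha}\le CL^{\delta-2\theta}$. Each of them satisfies $\|f_z/L\|^2\le8(1-\eps)\theta\log L$.

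Put $\tilde u=u$ if there is exactly one such jump and its size is at most $\sqrt L$. Otherwise put $\tilde u=0$. Then
\[
\E\|u-\tilde u\|^2\le C\big(q^2+\ell\bar\nu(\sqrt L)\big)\log L\le C\ell\rho(L).
\]
The law $\cN(1+\tilde u)$ is an average over $z$ of the laws $(1-q')\cN(1)+q'\cN(1+f_z/L)$, with some $q'\le q$. Let $R_z$ be the density of $\cN(1+f_z/L)$ with respect to $\cN(1)$. With $b_n=f_z(n)/L\le L^{-1/2}$, a Gaussian integral gives
\[
\int R_z^{1+\eps}\,d\cN(1)=\prod_n(1+b_n)^{-\eps/2}(1-\eps b_n)^{-1/2}
=\exp\Big(\frac{\eps(1+\eps)+o(1)}4\|b\|^2\Big)\le L^{2\theta\eps(1-\eps^2)+o(1)}.
\]
Now use the convexity of $\KL$ and the bound $(1+y)\log(1+y)-y\le C|y|^{1+\eps}$, valid for $y\ge-1$, with $y=q'(R_z-1)$. This yields
\[
\KL(\cN(1+\tilde u)\,\|\,\cN(1))\le Cq^{1+\eps}L^{2\theta\eps(1-\eps^2)+o(1)}\le qL^{-\theta\eps^3+o(1)}\le C\ell\rho(L).
\]
The claim follows from \eqref{W1} and \eqref{W2}.
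\end{proof}

\begin{proposition}\label{lower}
In case a) of Theorem \ref{main}, $e_N\ge\exp(-(C_*+o(1))v_N)$. In case b), $e_N\ge\exp(-CN^{1/5})$.
\end{proposition}

\begin{proof}
a) Fix $u>0$ and $\eps\in(0,1)$. Put $L=uv_N$ and $P_*=\cN((1+2\eps)L)$.

For model 0 take $\cS=\{0<s\le N,\ x^2/a>16(1-\eps)\theta_0L^2\log L\}$. Since $\log L\sim\log N/(2\alpha_0+1)$, \eqref{tail} gives
\[
\Pi_0(\cS)\sim(1-\eps)^{-\alpha_0}K_0u^{-2\alpha_0}v_N.
\]
Write $V^\circ=m^\circ+U+M$. Here $m^\circ\in[0,\E V_1]$ is a constant, $U$ is as in Lemma \ref{weak} at level $\eps L$, and $M$ is as in Lemma \ref{medium}, independent of $U$. Lemma \ref{frozen} with $w=(1+2\eps)L-m^\circ$ shows that the law of the returns satisfies
\[
P_0\ge\exp\big(-[(1+2\eps)\kappa_0u+(1-\eps)^{-\alpha_0}K_0u^{-2\alpha_0}+o(1)]v_N\big)\,Q_0,
\]
where $Q_0=\cN(\eps L)*\cN(\eps L+U)*\cN(L+M)$. By \eqref{W3} and the two lemmas, $\KL(P_*\|Q_0)\le CN\rho_0(L)=o(v_N)$.

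For model 1 take $\cS=\{0<s\le N,\ x^2/a>L^2\}$. Its intensity is $O(NL^{-2\alpha_1})=o(v_N)$. In the same way,
\[
P_1\ge\exp\big(-[(1+2\eps)\kappa_1u+o(1)]v_N\big)\,Q_1,\qquad Q_1=\cN(2\eps L)*\cN(L+U),
\]
with $U$ as in Lemma \ref{weak} at level $L$, and $\KL(P_*\|Q_1)\le CN\rho_1(L)=o(v_N)$.

For every event $A$, either $A^c$ or $A$ has $P_*$-probability at least $1/2$. By \eqref{event}, either $Q_0(A^c)$ or $Q_1(A)$ is at least $e^{-o(v_N)}$, uniformly in $A$. Now let $\eps\to0$ and optimize over $u$.

b) Put $L=N^{1/5}$ and $\eps=1/2$, and treat both models like model 1 above. The quantities $-\log\bar\nu_i(2L+1)$, $\Pi_i(\cS)$ and $\KL(P_*\|Q_i)$ are all $O(L+NL^{-4})=O(N^{1/5})$.
\end{proof}

\subsection{A test attaining the exact constant}

Let $\alpha_0<\min(2,\alpha_1)$ and fix a small $\eps>0$. Put
\[
v=v_N,\quad k=\lceil v^2\rceil,\quad J=\lceil\log N\rceil,\quad \ell=J^3k,\quad \tau=\sqrt{8\theta_0\log v},\quad \bar u=C_*/\kappa_1.
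\]
Divide the sample into $n_*=\lfloor N/\ell\rfloor=v^{1+2\theta_0+o(1)}$ blocks of length $\ell$. Within a block, number the observations $1,\dots,\ell$ and estimate the level by $\hat L=k^{-1}\sum_{k<n\le2k}Y_n^2$.

For integers $1\le i\le J^2$ and $J^2\le j<J^3$ let
\[
g_{ij}(n)=e^{-(n-jk)/(ik)}\,1_{\{jk<n\le\ell\}}.
\]
Subtract a constant on the window $2k<n\le J^2k$ so that the entries sum to zero, and normalize to length one. This defines a set $\Psi$ of at most $J^5$ unit vectors. The subtracted constant is at most $2$ and $\|g_{ij}\|^2\ge e^{-2}k$, so $\|\psi\|_\infty\le C/v$ for $\psi\in\Psi$. The block \emph{raises an alarm} if
\[
\max_{\psi\in\Psi}\sum_n\psi_nY_n^2>(1+\eps)\,\tau\max(\hat L,\eps v).
\]
The test decides for $P_0$ if at least $\eps v$ blocks raise an alarm or if $\hat L>\bar uv$ in some block.

\begin{proposition}\label{upper}
For every $C'<C_*$ there is an $\eps>0$ such that both error probabilities of this test are at most $\exp(-C'v_N)$ for large $N$.
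\end{proposition}

\begin{proof}
\emph{Step 1: one block.} Write $V=V^\old+V^\new$, where $V^\new$ comes from the jumps arriving in the block. The \emph{past} consists of all earlier jumps and earlier $\xi_n$. It determines the decreasing sequence $V^\old$, and hence
\[
O=V^\old_{2k},\qquad D=V^\old_k-V^\old_\ell.
\]
Each $\psi$ sums to zero, and its negative entries precede its positive ones. Therefore
\begin{equation}\label{mono}
-\sqrt\ell\,D\le\langle\psi,V^\old\rangle\le0.
\end{equation}
Put $\chi=k^{-1}\sum_{k<n\le2k}\xi_n^2$. Then
\begin{equation}\label{level}
O\chi\le\hat L\le\chi\max_{k<n\le2k}V_n,\qquad \PP(|\chi-1|>y)\le2e^{-cv^2y^2}\quad(0<y\le1).
\end{equation}
The event
\[
E=\Big\{\max_nV_n^\new\le\sqrt v,\ \max_\psi|\langle\psi,V^\new\rangle|\le v,\ |\chi-1|\le v^{-1/2}\Big\}
\]
is independent of the past. Let $0<\vartheta<1$ and $\vartheta\le\theta$, where $\theta$ belongs to the true model. Since $\E\langle\psi,V^\new\rangle=-\langle\psi,\E V^\old-d\rangle$, \eqref{cov} bounds both the squared mean and the variance of $\langle\psi,V^\new\rangle$ by $C\ell^{1-\vartheta}$. Markov's inequality, \eqref{exp} and \eqref{level} give
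\begin{equation}\label{Ec}
\PP(E^c)\le CJ^8v^{-2\vartheta}.
\end{equation}

\emph{Step 2: the error under $P_1$.} Put $L'=\max(O,\eps v)$. On $E$ we have $\max(\hat L,\eps v)\ge(1-o(1))L'$ and $V_n\le(1+o(1))L'$ for $n>2k$. By \eqref{mono}, also $\langle\psi,V\rangle\le v=o(\tau L')$. An alarm then requires, for some $\psi$,
\[
\sum_{n>2k}\psi_nV_n(\xi_n^2-1)>(1+\eps-o(1))\tau L'.
\]
Bernstein's inequality
\[
\PP\Big(\sum_nb_n(\xi_n^2-1)>y\Big)\le\exp\Big(-\frac{y^2}{4\|b\|^2+4y\|b\|_\infty}\Big)
\]
bounds the conditional probability of this by $v^{-2\theta_0(1+\eps)}$ for each $\psi$. In \eqref{Ec} we may take $\vartheta>\theta_0$. So, whatever the past, a block raises an alarm with probability at most $p=v^{-2\theta_0-c}$. The probability of at least $\eps v$ alarms is thus at most
\[
\big(en_*p/(\eps v)\big)^{\eps v}\le e^{-cv\log v}.
\]
By \eqref{level} and \eqref{exp}, the probability that $\hat L>\bar uv$ in some block is at most
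\[
CNe^{-(\kappa_1-\eps)(\bar u-\eps)v}+2Ne^{-cv^2}.
\]
Since $\kappa_1\bar u=C_*$, this proves the claim under $P_1$. From now on we work under $P_0$.

\emph{Step 3: detection.} Fix $u\ge\eps$ and put $L=uv$. Call a block \emph{good} if $O\le L$ and $D\le J^{-2}$. We claim that, given the past, a good block raises an alarm with probability at least $p_N(u)$, where
\begin{equation}\label{det}
\liminf_{N\to\infty}n_*p_N(u)/v\ge K_0((1+2\eps)u)^{-2\alpha_0}.
\end{equation}
Let $y=2(1+2\eps)^2\tau^2L^2$, fix a large $R$, and put
\[
\mathcal D=\{1/R\le x\le R,\ \ y<x^2/a\le Ry,\ \ J^2k<s\le\ell-J^2k\}.
\]
As in \eqref{tail}, $\Pi(\mathcal D)\sim c_R\ell y^{-\alpha_0}\to0$, where $c_R\to c_\nu$ as $R\to\infty$. With probability $(1+o(1))\Pi(\mathcal D)$ there is exactly one jump $z\in\mathcal D$, and $E$ holds once this jump is deleted.

For $z\in\mathcal D$, the time scale $1/a$ is of order $Jk$. Take $i=\lceil1/(ak)\rceil$ and $j=\lfloor s/k\rfloor$. The time scale and starting point of $g_{ij}$ differ from $1/a$ and $s$ by at most $k=o(1/a)$, and $a(\ell-s)\to\infty$. Thus, uniformly in $z$,
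\[
\|g_{ij}\|^2\sim\langle g_{ij},f_z/x\rangle\sim1/(2a).
\]
The subtracted part has squared norm $O(k)=o(1/a)$, and $f_z$ vanishes on its support. The corresponding $\psi$ therefore satisfies
\[
\langle\psi,f_z\rangle\sim x/\sqrt{2a}\ge(1+2\eps)\tau L.
\]
By \eqref{mono}, the rest of $V$ contributes at least $-2v$. Further, $V_n\le(1+o(1))L$ for $n>k$. Hence $\hat L\le(1+o(1))L$, and $\sum_n\psi_nV_n(\xi_n^2-1)$ has conditional variance $O(L^2)$. Since $\tau\to\infty$, an alarm follows with conditional probability tending to one. Letting $R\to\infty$ proves \eqref{det}.

\emph{Step 4: most blocks have small $D$.} From now on $j$ indexes the blocks. By monotonicity, a jump contributes at most $x$ to $\sum_jD_j$. So $\sum_jD_j=\int xg(a,s)\,\eta(dz)$ with $0\le g\le1$. For $t=\kappa_0/2$, the inequality $e^{txg}-1\le g(e^{tx}-1)$ and \eqref{cov} give
\[
\log\E e^{t\sum_jD_j}\le C\sum_j\E D_j\le Cn_*k^{-\theta_0}.
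\]
Thus the event $\Omega'=\{\sum_jD_j\le n_*J^{-3}\}$ fails with probability at most $\exp(-v^{1+\theta_0})$. On $\Omega'$ at most $n_*/J$ blocks have $D_j>J^{-2}$.

\emph{Step 5: adding the two costs.} Let $I_j$ and $G_j$ be the indicators that block $j$ raises an alarm and that it is good. Fix a time $n\le n_*\ell$ in the whole sample. Write $V_n=\sum_{j\ge0}Z_j$, where $Z_j\ge0$ comes from the jumps arriving in block $j$, and $Z_0$ from the drift and the jumps before time $0$. Put $t=\kappa_0-\eps$, $b=\eps^{-1/2}$ and $q=(1-e^{-b})p_N(u)$. Since $e^{tZ_j}\ge1$,
\[
\E[e^{tZ_j-bI_j}\mid\text{past}]\le\E e^{tZ_j}-qG_j\le\exp(\E e^{tZ_j}-1-qG_j).
\]
Iterating, and using $\sum_j(\E e^{tZ_j}-1)\le\prod_j\E e^{tZ_j}=\E e^{tV_1}$, we find
\begin{equation}\label{super}
\E\exp\Big(tV_n-b\sum_jI_j+q\sum_jG_j\Big)\le C.
\end{equation}
Consider the intersection of $\Omega'$ with the events $\{(u-\eps)v\le\max_jO_j\le uv\}$ and $\{\sum_jI_j<\eps v\}$. On it some $V_n$ is at least $(u-\eps)v$, and $\sum_jG_j\ge n_*(1-1/J)$. By \eqref{super}, a union bound over $n$, and \eqref{det}, its probability is at most $\exp(-(\Theta_\eps(u)-o(1))v)$, where
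\[
\Theta_\eps(u)=(\kappa_0-\eps)(u-\eps)-\sqrt\eps+(1-e^{-1/\sqrt\eps})K_0((1+2\eps)u)^{-2\alpha_0}.
\]
If the test errs, then $\max_jO_j\le(\bar u+\eps)v$ by \eqref{level}, outside an event of probability at most $2Ne^{-cv^2}$. So it suffices to sum over the finitely many $u\in\eps\mathbb N$ with $u\le\bar u+2\eps$. As $\eps\to0$, the minimum of $\Theta_\eps$ over these values tends to
\[
\min_{0<u\le\bar u}(\kappa_0u+K_0u^{-2\alpha_0}).
\]
This is at least $C_*$, because $\kappa_1u<C_*$ for $u<\bar u$.
\end{proof}

\begin{remark}
The alarms depend only on $\alpha_0$ and $\eps$. If $\kappa_1\le\kappa_0$, the rule involving $\bar u$ can be dropped, since large values of $\max_jO_j/v$ are covered directly by \eqref{exp}. The optimal constant is then approached without knowledge of the L\'evy processes, of $B_0$ and $B_1$, or of $\alpha_1$.
\end{remark}

\section{Moment based procedures}

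Fix a maximal lag $m\ge1$ and a degree $p\ge1$. Let $\mathcal M_N^{m,p}$ be the $\sigma$-field generated by the sums
\[
\sum_{n=1}^{N-m}Q(Y_n,\dots,Y_{n+m}),\qquad Q\text{ a polynomial of degree at most }p.
\]
Define $e_N^{m,p}$ like $e_N$, but with $A\in\mathcal M_N^{m,p}$. The two-step GMM estimator of \citet{STW15}, including its estimated weighting matrix, uses only $\mathcal M_N^{m,8}$.

\begin{theorem}\label{mom}
Let both models satisfy Assumption \ref{A}. For all $m$ and $p$ we have $e_N^{m,p}\ge\exp(-CN^{1/5})$ for large $N$. If $m,p\ge4$ and the two triples $(\sigma^2,\alpha,B)$ differ, then also $e_N^{m,p}\le\exp(-cN^{1/5})$ for large $N$.
\end{theorem}

The two bounds are Propositions \ref{momup} and \ref{momlow}.

\subsection{Identifiability and an upper bound}

For $h\ge1$, direct integration gives
\[
r(h)=\sigma^2\int e^{-a(h-1)}\frac{(1-e^{-a})^2}{2a^3}\,\pi(da).
\]
Put $\Delta_h=r(h)-r(h+1)$. The next proof is the usual sign change argument for Chebyshev systems \citep{KS66}.

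\begin{lemma}\label{ident}
Each of the vectors $(r(1),r(2),r(3))$ and $(\Delta_1,\Delta_2,\Delta_3)$ determines $(\sigma^2,\alpha,B)$.
\end{lemma}

\begin{proof}
Suppose that two different triples give the same vector. Let $q$ be the difference of the two densities of $\sigma^2\pi$. It has the sign of a function $c_0+c_1\log a+c_2a$ that is not identically zero, so it has at most two zeros. Choose a nonzero polynomial $Q$ of degree at most two with $Q(e^{-a})q(a)\ge0$. Equality of the vectors means that this product has integral zero against a strictly positive weight, which is impossible.
\end{proof}

The lemma needs only $\sigma^2<\infty$. As $\E Y_1^2$ then determines the mean of the L\'evy process, it confirms for every $m\ge3$ the identifiability conjectured at the end of Section 3 of \citet{STW15}.

Let $m\ge4$ and $n=N-m$, and put
\[
\hat\Delta_h=\frac1n\sum_{i\le n}Y_i^2(Y_{i+h}^2-Y_{i+h+1}^2),\qquad h=1,2,3.
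\]
Let $\hat\zeta$ minimize $\sum_h(\hat\Delta_h-\Delta_h)^2$ over a compact set of admissible triples that contains the true triple $\zeta=(\sigma^2,\alpha,B)$.

\begin{proposition}\label{momup}
For every $\eps>0$ we have $\PP(\|\hat\zeta-\zeta\|>\eps)\le\exp(-cN^{1/5})$ for large $N$. In particular, $e_N\le e_N^{m,p}\le\exp(-cN^{1/5})$ if $m,p\ge4$ and the two triples differ.
\end{proposition}

\begin{proof}
By Lemma \ref{ident}, continuity and compactness, it is enough to bound the deviations of each $\hat\Delta_h$. Put $L=N^{1/5}$. Outside an event of probability $CNe^{-cL}$, all $V_i$ and all $\xi_i^2$ are at most $L$.

Let $1\le h\le4$ and condition on $V$ with $\max_iV_i\le L$. The variables $V_iV_{i+h}(\xi_i^2\wedge L)(\xi_{i+h}^2\wedge L)$ are bounded by $L^4$. Their variances are at most $9L^4$, and their means are $V_iV_{i+h}+o(1)$. They are independent within each of the two classes given by the parity of $\lfloor i/h\rfloor$. By Bernstein's inequality, $n^{-1}\sum_iY_i^2Y_{i+h}^2$ is therefore within $\eps$ of $n^{-1}\sum_iV_iV_{i+h}$, outside a further event of probability $Ce^{-cN/L^4}$.

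On $\{\max_iV_i\le L\}$ we have
\[
\sum_{i\le n}V_iV_{i+h}=\sum_{i\le n}V_i^2-\tfrac12F_h+O(L^2),\qquad
F_h=\sum_{i\le n}\min\{(V_{i+h}-V_i)^2,L^2\}.
\]
The total variation of $f_z$ on $\{1,\dots,N\}$ is at most $2x\min(1,e^{as})1_{\{s\le N\}}$. Adding the jump $z$ changes $F_h$ by at most $8L$ times this amount. Lemma \ref{conc} gives
\begin{equation}\label{Fh}
\PP(|F_h-\E F_h|>\eps n)\le2e^{-cN/L^2}.
\end{equation}
Finally, $\E F_h/n\to2(r(0)-r(h))$ as $L\to\infty$, and $\sum_iV_i^2$ cancels in $\hat\Delta_h$.
\end{proof}

\begin{remark}
a) If $V_1,\dots,V_N$ are observed, one can use $(F_{h+1}-F_h)/(2n)$ with a large fixed $L$. By \eqref{Fh} and Lemma \ref{ident}, two models with different triples are then distinguished with error at most $e^{-cN}$. The slower decay in Theorem \ref{main} is thus caused by observing returns.

b) For the mean of the L\'evy process even stretched exponential errors are impossible in general. Let two models differ only in the drift, with $d_1=d_0+w$ and $w\ge1$. By Lemma \ref{frozen}, $P_0\ge N^{-C}\cN(V^\circ+w)$. The event that there is no jump in $\mathcal J$ gives $P_1\ge c\,\cN(V^\circ+w)$. Hence $e_N\ge N^{-C}$.
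\end{remark}

\subsection{A lower bound for all polynomial sample moments}

We use Theorem 4.1 of \citet{NNP13} in the following form. Let $F_N$ be centred random vectors of a fixed dimension, at least two, whose entries are polynomials of bounded degree in independent standard normal variables. Suppose that $F_N$ converges in law and that the matrices $\Gamma_N=(\langle\nabla F_{N,i},\nabla F_{N,j}\rangle)_{i,j}$ satisfy $\liminf_N\E\det\Gamma_N>0$. Then $F_N$ converges in total variation.

\begin{proposition}\label{momlow}
For any two models and all $m$ and $p$, we have $e_N^{m,p}\ge\exp(-CN^{1/5})$ for large $N$.
\end{proposition}

\begin{proof}
We may assume $p\ge4$. Put $L=N^{1/5}$.

\emph{Step 1: reduction to deterministic volatility.} Let
\[
\mathcal U_N=\Big\{U\in\R^N:\sum_nU_n=0,\ \sum_n|U_n|^3\le KN,\ \|U\|_\infty\le\log^2N\Big\}.
\]
Take $\cS=\emptyset$ in Lemma \ref{frozen} and let $\bar V$ be the average of $V^\circ$. For a large constant $K$, the event $\{V^\circ-\bar V\in\mathcal U_N,\ \bar V\le K\}$ has probability at least $1/2$ in both models, by \eqref{exp}. Choosing $w=2L-\bar V$ on this event gives
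\begin{equation}\label{red}
P_i(A)\ge e^{-CL}\inf_{U\in\mathcal U_N}\cN(2L+U)(A),\qquad i=0,1.
\end{equation}

\emph{Step 2: cancelling the autocovariances.} Fix $U\in\mathcal U_N$ and put $\hat r_h=N^{-1}\sum_{n\le N-h}U_nU_{n+h}$. Then $|\hat r_h|\le K^{2/3}$. Let $\gamma=(2m+1)K^{2/3}$. With independent symmetric signs $\omega_n^h$, define
\[
Z_n=\Big(\gamma-\hat r_0-2\sum_{h=1}^m|\hat r_h|\Big)^{1/2}\omega_n^0
+\sum_{h=1}^m|\hat r_h|^{1/2}\big(\omega_n^h-\operatorname{sgn}(\hat r_h)\,\omega_{n-h}^h\big).
\]
This sequence is bounded, centred and $m$-dependent, and
\begin{equation}\label{white}
\hat r_h+\E Z_nZ_{n+h}=\gamma1_{\{h=0\}},\qquad0\le h\le m.
\end{equation}
Put $Q_U=\cN(2L+U+Z)=\cN(L+U)*\cN(L+Z)$. Given an independent copy $Z'$, the product $\langle Z,Z'\rangle$ is a linear form in $O(N)$ independent signs with bounded coefficients. Data processing, \eqref{chi} and Hoeffding's lemma give
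\begin{equation}\label{cost}
\KL(Q_U\,\|\,\cN(2L+U))\le\KL(\cN(L+Z)\,\|\,\cN(L))\le CN/L^4=CL.
\end{equation}

\emph{Step 3: the sample moments under $Q_U$.} Put $y=Y/\sqrt{2L}$ and let $H_j$ be the monic Hermite polynomials. For multi-indices $\mathbf k=(k_0,\dots,k_m)$ with $k_0\ge1$ and $|\mathbf k|\le p$, put
\[
T_{\mathbf k}(y)=N^{-1/2}\sum_{n\le N-m}\ \prod_{j=0}^mH_{k_j}(y_{n+j}).
\]
Let $T(y)$ consist of all $T_{\mathbf k}(y)$ together with the first $m$ and the last $m$ coordinates of $y$. Then $T$ determines $\mathcal M_N^{m,p}$. Indeed, a nonzero multi-index with $k_0=0$ can be shifted to the left, and this changes the sum only by terms in those $2m$ coordinates.

Under $Q_U$ we have $y_n=\sqrt{1+u_n}\,\xi_n$, where $u=(U+Z)/(2L)$ and $\|u\|_\infty\to0$. Given $Z$, each entry of $T(y)-T(\xi)$ has variance $O(\|u\|_\infty^2)$ by $m$-dependence.

For the conditional means we use $\E[H_{2j}(y_n)\mid Z]=(2j-1)!!\,u_n^j$. The conditional mean of $T_{\mathbf k}(y)$ vanishes unless all $k_j$ are even, and three cases remain.
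\begin{itemize}
\item For $|\mathbf k|=2$ it is $O_P(1/L)$, since $\sum_nU_n=0$.
\item For $|\mathbf k|=4$ it is a multiple of $N^{-1/2}\sum_nu_nu_{n+h}$ for some $h\le m$. By \eqref{white} and Chebyshev's inequality, this expression equals $\gamma1_{\{h=0\}}\sqrt N/(4L^2)+O_P(L^{-2})$.
\item For $|\mathbf k|\ge6$ its absolute value is at most $CN^{-1/2}\sum_n|u_n|^3\le CN^{-1/10}$.
\end{itemize}
These bounds are uniform in $U$. So there are vectors $\mu_N$ and numbers $\eps_N\to0$, not depending on $U$, such that with probability at least $1-\eps_N$,
\begin{equation}\label{L2}
\E\big[\|T(y)-\mu_N-T(\xi)\|^2\mid Z\big]\le\eps_N.
\end{equation}

\emph{Step 4: convergence in total variation.} Because $k_0\ge1$, the Hermite products belonging to different pairs $(n,\mathbf k)$ are orthogonal. By the central limit theorem for $m$-dependent variables, $T(\xi)$ converges in law to a nondegenerate Gaussian law $\Phi$. By the law of large numbers, its matrix $\Gamma_N$ converges in probability to a diagonal matrix with entries $|\mathbf k|\prod_jk_j!$ and $1$.

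Take any sequence of pairs $(U,Z)$ satisfying \eqref{L2}. Every polynomial $F$ of degree at most $p$ in $\xi$ satisfies $\E\|\nabla F\|^2\le p\,\E F^2$. Hence $T(y)-\mu_N$ has the same limit law and the same limit matrix as $T(\xi)$, and its mean tends to zero. Fatou's lemma gives $\liminf_N\E\det\Gamma_N>0$. The quoted theorem, applied after centring, shows that $T(y)-\mu_N$ converges to $\Phi$ in total variation. As the sequence was arbitrary, the law of $T-\mu_N$ under $Q_U$ converges to $\Phi$ in total variation, uniformly in $U\in\mathcal U_N$.

Consequently, for every $A\in\mathcal M_N^{m,p}$, one of the events $A$ and $A^c$ has $Q_U$-probability at least $1/3$ for all $U\in\mathcal U_N$ at once. By \eqref{event}, \eqref{cost} and \eqref{red}, that event has probability at least $e^{-CL}$ under both $P_0$ and $P_1$.
\end{proof}

\section{Illustrative example}

The simulation study of \citet{STW15} uses $B=-0.1$ and a compound Poisson process with rate $0.1$ and $\Gamma(3,20)$ jumps. Assumption \ref{A} holds with $\kappa=20$. For their two specifications $\alpha_0=1.95$ and $\alpha_1=4$, Theorem \ref{main} gives
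\[
-\log e_N\sim C_*N^{10/49}(\log N)^{-39/98},\qquad C_*\approx4.6.
\]
The exponent $10/49$ is barely larger than $1/5$, so in this example the theorem does not indicate a gain over moments at realistic sample sizes. The gap widens with the memory. The exponent is $1/4$ for $\alpha_0=1.5$, and it approaches $1/3$ as $\alpha_0$ decreases to $1$.

In that study $\alpha$ was estimated about as well from the returns as from the volatility. For small error probabilities there is a real difference: the integrated volatility allows exponentially small errors, whereas no procedure based on returns does.

\section{Conclusion}

For Gamma mixing and exponentially tailed jumps, we have determined how fast the probability of confusing two memory parameters can tend to zero in the supOU SV model. Without long memory, three differences of sample autocovariances attain the optimal order. Under long memory no fixed set of polynomial sample moments does, whereas counting slowly decaying jumps attains the exact exponent.

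Our results are asymptotic and concern fixed pairs of models. We have not determined the constants at the speed $N^{1/5}$, and we have not treated bounded or heavy-tailed jumps or models with leverage.

\end{document}
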